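# Active Decision Making over Symmetric Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing labels sequentially can make the regret of a decision exponentially smaller than choosing them in one batch. We prove that this never happens, even for randomized learners, when the unknown function lies in a symmetric convex class. If a sequential learner selects an $\varepsilon$-optimal action from $n$ labels, then one batch of $\tilde O(n)$ labels compares all actions to within $\tilde O(n^2)\varepsilon$. The bound is independent of the dimension, the pool and the action set. It also holds when the sequential learner only estimates the optimal value. For polynomially many actions, the largest gain from adaptivity is $\tilde\Theta(n)$. For unrestricted action sets it is strictly larger: we construct problems with gain $\tilde\Omega(n^{3/2})$.

## 1 Introduction

Many decisions rest on expensive measurements. A laboratory assays compounds to select a candidate, an engineer runs a simulator to select a policy, and an auditor labels records to find the subgroup on which a model does worst. Each must choose between ordering all measurements at once and waiting for one answer before asking the next question.

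Waiting can pay off enormously. If the labels of $d$ ordered instances are monotone, binary search finds the best threshold classifier with about $\log_2 d$ labels, while a batch of $N\ll d$ labels leaves regret of order $1/N$. Monotone functions form a convex class that is not symmetric. Signed step functions behave in the same way, and form a symmetric class that is not convex. However, the classes defined by norm regularization have both properties, including kernel, Sobolev, $\ell_1$ and nuclear-norm balls. Can sequential labeling give a superpolynomial advantage on such a class?

We show that it cannot, for any decision problem with linear rewards. The table bounds the worst-case ratio of batch regret to the regret of a sequential learner with $n$ labels. Tildes hide powers of $\log n$ only.

| Number of actions | Batch size | Upper bound | Lower bound |
|---|---|---|---|
| polynomial in $n$ | $\tilde O(n)$ | $\tilde O(n)$ | $\tilde\Omega(n)$ |
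| arbitrary | $\tilde O(n)$ | $\tilde O(n^2)$ | $\tilde\Omega(n^{3/2})$ |

A larger batch, of $\tilde O(n^2)$ labels, always achieves the ratio $\tilde O(n^{3/2})$. We do not determine the exact exponent in the second row.

The closest results concern linear approximation from arbitrary linear measurements [13, 14], and optimization in which the actions are the points that can be queried [12]. In our problem the output is nonlinear in the unknown, and the rewards need not be observable. To our knowledge, no bound depending only on $n$ was known in this setting.

## 2 Problem description

An unknown vector $\theta$ lies in a known compact convex set $\Theta\subset\mathbb R^d$ with $\Theta=-\Theta$. There is a finite *pool* $\mathcal X\subset\mathbb R^d$, and querying $x\in\mathcal X$ returns the exact label $\langle x,\theta\rangle$. Appendix B treats noisy labels. There is also a compact set of *actions* $\mathcal A\subset\mathbb R^d$, with $|\mathcal A|\ge2$. Action $a$ has reward $\langle a,\theta\rangle$. We measure rewards against a baseline action, so that $0\in\mathcal A$.

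Define the optimal value and an associated seminorm by
$$h(\theta)=\max_{a\in\mathcal A}\langle a,\theta\rangle,\qquad \|\theta\|=\max_{a,a'\in\mathcal A}\langle a-a',\theta\rangle=h(\theta)+h(-\theta).$$
The *regret* of $a$ is $h(\theta)-\langle a,\theta\rangle$. The best action for an estimate $\hat\theta$ has regret at most $\|\hat\theta-\theta\|$, and $|h(\hat\theta)-h(\theta)|\le\|\hat\theta-\theta\|$.

We compare two kinds of measurable randomized learners.

- A *batch* learner chooses all queries before seeing any label.
- A *sequential* learner chooses each query from its random seed and the earlier labels. We take it to be defined on all label sequences.

An *$(n,\varepsilon)$-learner* is a sequential learner that uses $n$ labels and, for every $\theta\in\Theta$, outputs an action of regret at most $\varepsilon$ with probability at least $2/3$. An *$(n,\varepsilon)$-evaluator* instead outputs a number within $\varepsilon$ of $h(\theta)$ with that probability. Throughout, $n\ge2$, $\varepsilon>0$, and constants in $O(\cdot)$ are universal.

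In the following examples, $\theta$ lists the values of a function on $d$ instances and $\mathcal X$ is the standard basis.

**Example 1 (Classification and policy learning).** Let $\theta_i$ be the benefit of assigning the positive class, or the treatment, to instance $i$. A hypothesis class $\mathcal H\subset\{0,1\}^d$ with baseline $c_0\in\mathcal H$ gives $\mathcal A=(\mathcal H-c_0)/d$. Regret is excess risk.

**Example 2 (Black-box optimization).** With $\mathcal A=\{e_i-e_1:i\le d\}$, regret is the gap to the maximum of the function.

**Example 3 (Auditing).** Let $\theta$ be the residual of a predictor and $\mathcal A$ a family of test functions. Then $h(\theta)$ is the largest bias that the tests detect. Any seminorm of $\theta$ has this form.

## 3 Related work

For deterministic algorithms on symmetric convex classes, adaptivity gains only a constant factor. This holds for linear problems [8] and for optimization [20]. Deterministic algorithms can, however, be arbitrarily worse than randomized ones. Take $\Theta=\{c\mathbf 1+e:|c|\le1,\ |e|_1\le\sqrt d\}$ and $\mathcal A=\{0,\mathbf 1/d\}$. One random label gives regret $O(d^{-1/2})$, whereas $\sqrt d$ deterministic queries can all return zero for both $c=1$ and $c=-1$.

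Novak [18] asked whether adaptivity helps randomized algorithms for linear problems. Heinrich [10, 11] gave polynomial separations for function values. For arbitrary linear measurements, Kunsch and Wnuk [15] obtained a gain of order $n$ up to logarithms, and Krieg, Novak and Ullrich [13, 14] proved upper bounds of order $n$. The paper [13] also covers uniform approximation from function values, and highlights the general function-value case as open. Krieg [12] compares randomized and deterministic optimization on symmetric convex classes, using lower bounds that hold for arbitrary linear measurements. Bounds of that kind cannot capture a restricted pool: one unrestricted measurement solves any problem with two actions.

Our formulation is that of transductive linear bandits [6], with a constraint set and without dependence on dimension. The limits of active learning for particular smoothness classes were studied in [3].

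We use several known ideas. These are the divergence calculation for adaptive Gaussian measurements [1], the comparison of Gaussian width with operator norm [7], sample compression [16], and change of measure for adaptive data analysis [5]. We also use maximal-volume selection [4, 9, 17]. Our lower bound builds on Heinrich's mixed-norm classes and pilot sampling [11].

## 4 Warm-up: a bound in terms of the number of actions

Suppose first that the learner is deterministic, and run it on $\theta=0$. If all its queries vanish on $u\in\Theta$, then its output is $\varepsilon$-optimal for both $u$ and $-u$, so $\|u\|\le2\varepsilon$. These queries therefore form a good batch. For a randomized learner the argument fails, because each seed may fail on different inputs. We will instead run the learner on random inputs.

**Theorem 1 (Dependence on the action set).** *Suppose an $(n,\varepsilon)$-learner exists, and let $k=\min\{n,\lceil\ln|\mathcal A|\rceil\}$. There is a batch learner with $O(nk\log^4n)$ labels such that, for every $\theta\in\Theta$, with probability at least $0.9$,*
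$$\|\hat\theta-\theta\|\le O(n\sqrt k\,\log^4n)\,\varepsilon .$$

To explain the argument, rescale $\mathcal A$ so that $\varepsilon=1$. All propositions use this normalization. For $L\ge2$ let $\Theta_L=\{\theta\in\Theta:\|\theta\|\le L\}$. Fix *atoms* $\theta_1,\dots,\theta_m\in\Theta_L$, where $m\ge100$, and put
$$\Phi t=\frac1{3m}\sum_{i=1}^m t_i\theta_i,\qquad \nu(t)=\|\Phi t\|,\qquad \eta=\frac1{Lm}.$$
The *kernel* of a list of queries is the set of $t\in\mathbb R^m$ for which all their labels on $\Phi t$ vanish. Write $|\cdot|$ for the Euclidean norm, $g$ for a standard Gaussian vector, and $P_W$ for the orthogonal projector onto a subspace $W$. Define
$$b(W)=\max\{\nu(u):u\in W,\ |u|\le1\},\qquad \ell(W)=\mathbb E\,\nu(P_Wg).$$
We want a short list of queries whose kernel has small $b$.

A *stage* on $W$ with parameter $\lambda$ is the following experiment. Put $\Gamma=P_W+\eta(I-P_W)$ and run the learner on $\lceil48\ln m/\lambda\rceil$ independent inputs $\Phi\Gamma g$, with independent seeds. Let $W'$ be the intersection of $W$ with the kernel of the queries made.

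**Proposition 1.** *Let $1/m\le\lambda\le1$. For an $(n,1)$-learner or evaluator, with probability at least $1-m^{-2}$,*
$$b(W')\le800\sqrt\lambda\,(\ell(W)+2).$$

Suppose that, for some $\kappa\ge1$, the subspaces we encounter satisfy
$$\ell(W)\le\rho+\sqrt\kappa\,b(W).\tag{1}$$
If $\lambda=1/(1600^2\kappa)\ge1/m$, a successful stage gives $b(W')\le b(W)/2+(\rho+2)/(2\sqrt\kappa)$. Initially $b\le L$. After $\lceil\log_2(Lm)\rceil$ successful stages, therefore,
$$b\le(\rho+3)/\sqrt\kappa.\tag{2}$$

**Proposition 2.** *If an $(n,1)$-learner exists, every subspace satisfies (1) with $\rho=2$ and $\kappa=225k$.*

Section 7 turns (2), which concerns only the atoms, into a guarantee on all of $\Theta$.

## 5 Batch learning with arbitrary actions

For large action sets, Theorem 1 uses about $n^2$ labels. Our main result needs only a nearly linear number.

**Theorem 2 (Polynomial gain for every decision problem).** *Suppose an $(n,\varepsilon)$-learner or an $(n,\varepsilon)$-evaluator exists. There is a batch learner with $O(n\log^4n)$ labels such that, for every $\theta\in\Theta$, with probability at least $0.9$,*
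$$\|\hat\theta-\theta\|\le O(n^2\log^8n)\,\varepsilon .$$

The conclusion is stronger than small regret, since one batch evaluates all actions simultaneously. The theorem also transfers rates. Sequential regret $n^{-\alpha}$ implies batch regret $\tilde O(N^{2-\alpha})$ from $N$ labels, and superpolynomial rates remain superpolynomial. By the threshold examples in the introduction, neither symmetry nor convexity can be dropped.

The additional ingredient is a *boundary experiment*. Draw $t$ from the standard Gaussian conditioned on $\nu(t)\le8m$. With $q=\lceil72\ln m\rceil$, run the learner $q$ times on $\Phi t$ and $q$ times on $-\Phi t$. Let $W_0$ be the kernel of all their queries.

**Proposition 3.** *For an $(n,1)$-learner or evaluator, the following hold together with probability at least $0.3$:*

1. *$|t|\le2\sqrt m$ and $\nu(t)\le8m-8$;*
2. *every subspace of $W_0$ satisfies (1) with $\rho=32m$ and $\kappa=2q$.*

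Intuitively, with constant probability the input lies noticeably inside the conditioning set. The runs detect this once we also reveal the rewards of their $2q$ outputs. But if $\nu$ varied much in the unobserved directions, the posterior would put substantial mass near the boundary.

## 6 What sequential learning can gain

**Theorem 3 (Lower bound).** *There is a universal $C$ with the following property. For all $n\ge C$, $1\le\omega\le n$ and $C\ln n\le k\le n$, there is a problem with $\ln|\mathcal A|\le k$ such that:*

1. *a learner with $n$ labels and three rounds has regret at most $(\omega\ln n)^C/(n\sqrt k)$ with probability at least $0.9$, for every $\theta\in\Theta$;*
2. *every batch learner with $\omega n$ labels has regret at least $1/4$ with probability at least $1/2$, for some $\theta\in\Theta$.*

Take $\omega$ polylogarithmic in $n$. The choice $k=C\ln n$ shows that Theorem 1 is sharp up to logarithms for polynomially many actions. The choice $k=n$ gives the gain $\tilde\Omega(n^{3/2})$.

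The construction multiplies two effects. A pilot sample finds the few blocks of coordinates that can be large, which gains a factor $n$. Whenever a small block would be the best choice, an action averaging over a group of blocks is at least as good. Such averages can be compared by random sampling, which gains another $\sqrt k$.

## 7 Choosing the batch

### 7.1 A batch for a prior

A *linear rule* is a list of queries together with a linear map $M:\mathbb R^d\to\mathbb R^d$ such that $M\theta$ depends only on their labels. For a large universal constant $C_0$, we use these parameters:

- for Theorem 1, $m=\lceil C_0nk\ln^4(Ln)\rceil$, $\rho=2$ and $\kappa=225k$;
- for Theorem 2, $m=\lceil C_0n\ln^4(Ln)\rceil$, $\rho=32m$ and $\kappa=2q$.

**Algorithm 1** (input: a prior $\mu$ on $\Theta_L$).

1. Draw the atoms $\theta_1,\dots,\theta_m$ independently from $\mu$.
2. For Theorem 2 only, perform the boundary experiment.
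3. Perform $\lceil\log_2(Lm)\rceil$ stages with $\lambda=1/(1600^2\kappa)$, each on the kernel of all queries so far.
4. Let $v(\theta)\in\mathbb R^N$ list the labels at all $N$ queries, and put $v_i=v(\theta_i)$. Choose $S\subset[m]$ of size $2N$ to maximize $\det\sum_{i\in S}v_iv_i^\top$, computed on the span of $v_1,\dots,v_m$.
5. Output the queries and $M\theta=\sum_{i\in S}c_i\theta_i$, where $c=V_S^+v(\theta)$. Here $V_S^+$ is the pseudoinverse of the matrix with columns $v_i$, $i\in S$.

All runs are simulations on known inputs, so the algorithm spends no labels.

**Proposition 4.** *Let $D=5m(\rho+3)/\sqrt\kappa$. Algorithm 1 outputs at most $m$ queries, and with probability at least $1/5$,*
$$\mu\{\theta:\|\theta-M\theta\|>D\}\le1/100 .$$

The difficulty is overfitting, since an exact real label could reveal unlimited information about the atoms. Lemma 2 shows that slight smoothing prevents this. Up to a factor $(Lm)^{O(n)}$ in probability, the queries of a run are those of a run that depends on only $n$ atoms.

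### 7.2 A batch for the whole class

Minimax duality turns Proposition 4 into a random linear rule that works on all of $\Theta_L$. We draw two such rules independently and query them in the same batch. The first gives a rough prediction $\tilde\theta\in\Theta$, with error polynomial in $n$ whatever the diameter of $\Theta$. The second, $M'$, corrects the prediction:
$$\hat\theta=\tilde\theta+M'(\theta-\tilde\theta).\tag{3}$$
We make no claim that this batch can be computed efficiently.

## References

1. E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
2. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
3. R. Castro, R. Willett, R. Nowak. Faster rates in regression via active learning. *NIPS*, 2005.
4. F. de Hoog, R. Mattheij. Subset selection for matrices. *Linear Algebra Appl.*, 2007.
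5. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NIPS*, 2015.
6. T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.
7. T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.*, 1977.
8. S. Gal, C. Micchelli. Optimal sequential and non-sequential procedures for evaluating a functional. *Applicable Analysis*, 1980.
9. S. Goreinov, E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.*, 2001.
10. S. Heinrich. Randomized complexity of vector-valued approximation. arXiv:2306.13697, 2023.
11. S. Heinrich. Randomized complexity of mean computation and the adaption problem. arXiv:2401.14100, 2024.
12. D. Krieg. Randomized versus deterministic optimization for convex and symmetric input classes. arXiv:2611.37642, 2026.
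13. D. Krieg, E. Novak, M. Ullrich. On the power of adaption and randomization. arXiv:2406.07108, 2024.
14. D. Krieg, E. Novak, M. Ullrich. On the power of adaption and randomization 2: Non-symmetric convex sets. arXiv:2610.33733, 2026.
15. R. Kunsch, M. Wnuk. Uniform approximation of vectors using adaptive randomized information. arXiv:2408.01098, 2024.
16. N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
17. B. Mityagin, G. Henkin. Inequalities between $n$-diameters. *Proc. Seminar on Functional Analysis*, Voronezh, 1963.
18. E. Novak. On the power of adaption. *J. Complexity*, 1996.
19. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
20. G. Wasilkowski. Some nonlinear problems are as easy as the approximation problem. *Comput. Math. Appl.*, 1984.

## Appendix A: Proofs

### A.1 Preliminaries

By symmetry and convexity, $\Phi t\in\Theta$ whenever $|t|_1\le3m$, and hence whenever $|t|\le3\sqrt m$. Also $\nu(t)\le L|t|_\infty$. Since $0\in\mathcal A$, every action satisfies $|\langle a,\theta\rangle|\le\|\theta\|$.

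We use three Gaussian facts [2] and the matrix Chernoff bound [19].

- **(F1)** In $\mathbb R^m$, $\mathbb P(|g|>2\sqrt m)\le e^{-m/2}$.
- **(F2)** A $c$-Lipschitz function of $g$ has variance at most $c^2$.
- **(F3)** If a set has standard Gaussian measure $p\le1/2$ and $\delta\le1/2$, its $\delta$-neighborhood has measure at least $(1+\delta/2)p$. This follows from Gaussian isoperimetry, because the normal density at its $p$-quantile is at least $p\sqrt{2/\pi}$.
- **(F4)** If $Y_1,\dots,Y_J$ are i.i.d. $m\times m$ matrices with mean $I$ and $0\preceq Y_j\preceq cI$, then $\sum_jY_j\succeq JI/2$ except with probability at most $me^{-J/(8c)}$.

**Lemma 1.** *A procedure adaptively observes at most $n'$ linear functionals of $g+z$. Let $\tau$ consist of its seed and observations, with law $\mathbb P_z$. Let $P$ project onto the span of the functionals.*

1. *Under $\mathbb P_0$, $\tau$ determines $Pg$, and $\mathbb E|Pg|^2\le n'$. Given $\tau$, the vector $(I-P)g$ is standard Gaussian on $\ker P$.*
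2. *$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_z)=z^\top(\mathbb E_0P)z/2$.*

*Proof.* Orthonormalize the functionals as they arrive and discard redundant ones. By induction, given the past, the unobserved component of $g$ is standard Gaussian. The observation in the next unit direction $w$ thus has conditional law $N(\langle w,z\rangle,1)$. This gives the first claim, and the chain rule for divergence gives the second. ∎

### A.2 Proof of Proposition 1

Put $\ell_\Gamma=\mathbb E\,\nu(\Gamma g)\le\ell(W)+\eta L\sqrt m\le\ell(W)+1$. View one run as making measurements of $g$. Let $P$ be its projector, and let $Q=\mathbb EP$. We claim that
$$|z|\le\sqrt m,\quad z^\top Qz\le\tfrac1{100}\quad\Longrightarrow\quad\nu(\Gamma z)\le4(20\ell_\Gamma+1).\tag{4}$$

Suppose not. Put $u=\Phi\Gamma z$ and $Z=\Phi\Gamma g$, and consider the inputs $Z+u$, $Z-u$ and $Z$. On each, the run succeeds and $\|Z\|\le20\ell_\Gamma$ with probability at least $2/3-1/20-e^{-m/2}>0.6$. By Lemma 1 and Pinsker's inequality, the output law on either $Z\pm u$ is within total variation $1/20$ of the output law on $Z$.

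For a learner, the good event on $Z+u$ implies
$$h(u)-\langle\hat a,u\rangle\le1+\|Z\|<\|u\|/2 .$$
So $\langle\hat a,u\rangle$ lies strictly above the midpoint of $[-h(-u),h(u)]$. The good event on $Z-u$ puts it strictly below. On input $Z$, these two disjoint outcomes then each have probability above $1/2$, which is impossible.

For an evaluator, change the sign of $z$ if necessary so that $h(u)\ge\|u\|/2$. The good event puts the output above $\|u\|/4$ on $Z+u$, and below $\|u\|/4$ on $Z$. This gives the same contradiction and proves (4).

Let $P_1,\dots,P_J$ be the projectors of the runs in the stage. Apply (F4), with $c=2/\lambda$, to
$$Y_j=(Q+\lambda I)^{-1/2}(P_j+\lambda I)(Q+\lambda I)^{-1/2}.$$
With probability at least $1-m^{-2}$ we get $J^{-1}\sum_jP_j+\lambda I\succeq(Q+\lambda I)/2$. A unit vector $w\in W'$ has $\Gamma w=w$ and $P_jw=0$ for all $j$, so $w^\top Qw\le\lambda$. Applying (4) to $z=w/(10\sqrt\lambda)$ gives $\nu(w)\le800\sqrt\lambda(\ell(W)+2)$. ∎

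### A.3 Proof of Proposition 2

Write $b=b(W)$ and $Z=\Phi P_Wg$. Then $h(Z)$ is a maximum of linear functionals of $g$, each of norm at most $b$. By symmetry its mean is $\ell(W)/2$. The Gaussian maximal inequality gives $\ell(W)\le2b\sqrt{2\ln|\mathcal A|}$.

For the bound in terms of $n$, run the learner on $Z$. By Lemma 1, given the transcript, $\langle\hat a,Z\rangle$ has mean at most $b|Pg|$ in absolute value and variance at most $b^2$. Thus $\mathbb E\langle\hat a,Z\rangle^2\le(n+1)b^2$. By this and (F2), each of the inequalities
$$\langle\hat a,Z\rangle\le3b\sqrt{n+1},\qquad h(Z)\ge\ell(W)/2-3b$$
fails with probability at most $1/9$. The regret exceeds $1$ with probability at most $1/3+e^{-m/2}$. Some outcome avoids all three failures, so
$$\ell(W)\le2+6b(1+\sqrt{n+1})\le2+15\sqrt n\,b.\qquad∎$$

### A.4 Proof of Proposition 3

Put $r=8m$, $K=\{\nu\le r\}$ and $K'=\{\nu\le r-4\}$. Let $\gamma$ be standard Gaussian measure. Conditioning on $K$ truncates the radius from above in every direction, so (F1) also holds for $t$. For $0<c\le1$, a change of variables gives $\gamma(cK)\ge c^m\gamma(K)$. Hence
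$$\mathbb P(\nu(t)\le r-8)\ge(1-1/m)^m\ge0.36 .$$

**Estimating $\nu(t)$.** For a learner, extend the transcript, in the analysis only, by the rewards of the $2q$ output actions. Let $H$ be the best reward found on $\Phi t$ plus the best found on $-\Phi t$. For an evaluator, let $H$ be the sum of the two median outputs. In both cases Hoeffding's inequality gives
$$\mathbb P(|H-\nu(t)|>2)\le2e^{-q/18}+e^{-m/2}\le m^{-3}.$$

Let $\tau$ be the extended transcript and $U\subset W_0$ the kernel of all its measurements. The codimension of $U$ in $W_0$ is at most $2q$. Let $\gamma_\tau$ be the standard Gaussian on the affine space $t+U$, centered at its point of least norm. By Lemma 1, the law of $t$ given $\tau$ is $\gamma_\tau$ conditioned on $K$.

By Markov's inequality, $\mathbb P(|H-\nu(t)|>2\mid\tau)\le m^{-2}$ except with probability $1/m$. With probability at least $0.3$, this bound holds, assertion 1 holds, and $|H-\nu(t)|\le2$. Fix such an outcome. Then $H\le r-6$, so the posterior probability of $K'$ is at least $1-m^{-2}$. Therefore
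$$\gamma_\tau(K')>0,\qquad\gamma_\tau(K\setminus K')\le2m^{-2}\gamma_\tau(K').\tag{5}$$

**Bounding $b(U)$.** Put $\delta=4/r=1/(2m)$. If $b(U)>r$, there is $u\in U$ with $|u|\le1$ and $\nu(u)=r$. Consider a line in direction $u$ that meets $K'$. Parametrize it as $t_0+su$ so that the intersection is $s\in[-c,c]$. The triangle inequality gives $c\le1$, and shows that $K$ contains the points with $|s|\le c+\delta$.

Up to a constant factor, the Gaussian density on this line lies between $e^{\alpha s-2}$ and $e^{\alpha s}$ for $|s|\le2$, for some $\alpha$. Reverse the line if necessary so that $\alpha\ge0$. The interval $[-c,c]$ has mass at most $2e^{\alpha c}$, while $(c,c+\delta]$ has mass at least $\delta e^{\alpha c-2}$. Integrating over parallel lines gives $\gamma_\tau(K\setminus K')\ge\gamma_\tau(K')/(30m)$. This contradicts (5), since $m\ge100$. Hence $b(U)\le r$.

**Bounding $\ell(U)$.** Within $t+U$, the $\delta$-neighborhood of $K'$ now lies in $K$. So (F3) and (5) force $\gamma_\tau(K')>1/2$. Taking the difference of two independent draws from $\gamma_\tau$ gives $\mathbb P(\nu(P_Ug)\le\sqrt2r)>1/4$. By (F2) and Chebyshev's inequality, $\ell(U)\le\sqrt2r+2r\le32m$.

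Finally, let $W\subset W_0$. Split $W$ into $W\cap U$ and its orthogonal complement, which has dimension at most $2q$. Jensen's inequality gives $\ell(W\cap U)\le\ell(U)$. Thus $\ell(W)\le32m+\sqrt{2q}\,b(W)$. ∎

### A.5 Proof of Proposition 4

Suppose $t$ has a density on $\mathbb R^m$. Call its realization *regular* if two conditions hold:

- $|t|_1\le3m$;
- for each $T\subset[m]$, the conditional density of $t_T$ given the other coordinates is at most $\eta^{-|T|}$ at that realization.

For a procedure making $n'$ adaptive queries, define a *reference run* as follows. Choose $T$ uniformly among the subsets of $[m]$ of size at most $n'$. Draw $s$ uniformly from $[-3m,3m]^T$, set its other coordinates to zero, and run the procedure on $\Phi s$.

**Lemma 2.** *Fix the atoms, and run the procedure on $\Phi t$ with an independent seed. For every list $\mathbf x$,*
$$\mathbb P(\text{the queries are }\mathbf x,\ t\text{ is regular})\le(12Lm^3)^{n'}\,\mathbb P_{\rm ref}(\text{the queries are }\mathbf x).$$

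*Proof.* Let $V$ be the matrix mapping $t$ to the labels of $\Phi t$ at $\mathbf x$. Among its columns, choose a basis $T$ of the column space with maximal volume. Then $|T|\le n'$. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. So $Vt=Vs(t)$, where $s(t)$ is supported on $T$ and
$$s(t)_T=t_T+Gt_{T^c},\qquad |s(t)|_\infty\le|t|_1,$$
for a fixed matrix $G$.

Fix the seed, and let $\mathcal C$ be the set of $t$ on which the procedure queries $\mathbf x$. Adding a vector in $\ker V$ to $t\in\mathcal C$ changes no label and hence, by induction, no query. So a regular $t\in\mathcal C$ has
$$s(t)\in\mathcal C_T:=\mathcal C\cap[-3m,3m]^T .$$
For fixed $t_{T^c}$, this confines $t_T$ to a translate of $\mathcal C_T$. By regularity,
$$\mathbb P(t\in\mathcal C,\ t\text{ regular})\le\eta^{-|T|}\operatorname{vol}_{|T|}(\mathcal C_T)=(6m/\eta)^{|T|}\,\mathbb P_{\rm ref}(s\in\mathcal C\mid T).$$
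The reference run selects $T$ with probability at least $(2m)^{-n'}$. Averaging over the seed proves the lemma. ∎

We now analyze Algorithm 1.

**Size.** The number $N$ of queries is deterministic and is $O(n\kappa\ln^2(Lm))$. Also $\ln(Lm)=O(\ln C_0\cdot\ln(Ln))$. For large $C_0$, in both parameter settings,
$$m\ge1000N\ln(Lm).\tag{6}$$
In particular $\lambda\ge1/m$, and there are at most $m$ runs.

**Regularity.** Each input in a stage is Gaussian with covariance between $\eta^2I$ and $I$. It satisfies the density condition everywhere, and so is regular except with probability $e^{-m/2}$.

The boundary input is regular whenever assertion 1 of Proposition 3 holds. Indeed, then $t+[-\eta,\eta]^m\subset K$. The reciprocal of the conditional density of $t_T$ is therefore at least
$$\int_{[-\eta,\eta]^T}e^{-\langle t,z\rangle-|z|^2/2}\,dz\ge(2\eta e^{-\eta^2/2})^{|T|}\ge\eta^{|T|},$$
where the first inequality pairs $z$ with $-z$.

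By Propositions 1–3, with probability at least $0.3-1/m-me^{-m/2}\ge1/4$, all inputs are regular and the final kernel satisfies (2).

**Error on the atoms.** Suppose (2) holds. Let $d_0\le N$ be the dimension of the span of the $v_i$, and write $G_S=\sum_{i\in S}v_iv_i^\top$ on that span. Maximality makes $G_S$ invertible. For $j\notin S$, the Cauchy–Binet formula and maximality give
$$(2N+1-d_0)\det G_{S\cup\{j\}}=\sum_{i\in S\cup\{j\}}\det G_{(S\cup\{j\})\setminus\{i\}}\le(2N+1)\det G_S .$$
Since $\det G_{S\cup\{j\}}=(1+v_j^\top G_S^{-1}v_j)\det G_S$, the vector $c=V_S^+v_j$ has $|c|^2=v_j^\top G_S^{-1}v_j\le1$. Now $e_j-c$ lies in the final kernel and has length at most $\sqrt2$. Hence
$$\|\theta_j-M\theta_j\|=3m\,\nu(e_j-c)\le D\qquad\text{for all }j\notin S.\tag{7}$$

**Error under the prior.** Call a pair (atoms, query list) *bad* if, for some $S$ of size $2N$, the rule in step 5 satisfies (7) but has error above $D$ with $\mu$-probability greater than $1/100$.

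Regard the boundary experiment as one procedure making $2qn$ queries to $\Phi t$. Regard each run in a stage as another procedure. First replace every procedure by an independent reference run. Given the sets $T$, the vectors $s$ and the seeds, the query list depends on at most $N$ atoms. For fixed $S$, at least $m-3N$ atoms outside $S$ are therefore independent of the rule. A union bound over $S$ gives
$$\mathbb P_{\rm ref}(\text{bad})\le m^{2N}e^{-(m-3N)/100}.$$

In the real experiment, apply Lemma 2 to each procedure, conditionally on the atoms and on the earlier procedures. Multiply these bounds, sum over bad lists, and average over the atoms. By (6),
$$\mathbb P(\text{bad, all inputs regular})\le(12Lm^5)^Ne^{-(m-3N)/100}\le e^{-3}.$$
Since $1/4-e^{-3}\ge1/5$, the proposition follows. ∎

### A.6 Proofs of Theorems 1 and 2

**From priors to the worst case.** Let $\psi$ be continuous and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Each linear rule with at most $m$ queries defines a continuous function $\theta\mapsto\psi(\|\theta-M\theta\|/D)$ on the compact set $\Theta_L$.

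The convex hull of these functions meets the open convex set $\{f:\max f<1/50\}$. Otherwise, the Hahn–Banach and Riesz theorems would give a probability measure under which each function has mean at least $1/50$, contradicting Proposition 4. Put $D_L=2D$. There is thus a finitely supported random linear rule with
$$\mathbb P(\|\theta-M\theta\|>D_L)\le1/50\qquad\text{for all }\theta\in\Theta_L.\tag{8}$$
Take $L=C_1n^7$, with $C_1$ large enough that $L\ge2(m+1)^2D_L$. Put $\beta=(m+1)^2L$.

**Isolating the large directions.** Let $\Delta_0=1$. For $j\ge1$, let $\Delta_j$ be the maximum of $|\det(\langle a_i,u_l\rangle)_{i,l\le j}|$ over $a_i\in\mathcal A-\mathcal A$ and $u_l\in\Theta$. Choose $j\in\{0,\dots,m+1\}$ to maximize $\Delta_j/\beta^j$. Fix maximizers $a_i,u_l$ and let $E=\operatorname{span}(u_1,\dots,u_j)$. We claim that, with probability at least $24/25$,
$$\|e-Me\|\le\|e\|/2\qquad\text{for all }e\in E.\tag{9}$$

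This is trivial for $j=0$, so assume $j\ge1$. By Cramer's rule, the inverse of $(\langle a_i,u_l\rangle)$ has entries at most $\Delta_{j-1}/\Delta_j\le1/\beta$ in absolute value. So $e=\sum_lc_lu_l$ satisfies $|c|_1\le j^2\|e\|/\beta\le\|e\|/L$. Hence $\|\cdot\|$ is a norm on $E$, and its ball of radius $L$ lies in $\Theta_L$.

Take an Auerbach basis $w_1,\dots,w_j$ of $E$. Its vectors have norm one, and every coefficient of $e\in E$ is at most $\|e\|$ in absolute value. With independent random signs, $\zeta=(L/j)\sum_l\pm w_l$ lies in $\Theta_L$. For fixed $M$, flipping the sign of the largest term shows that
$$\|\zeta-M\zeta\|\ge(L/j)\max_l\|w_l-Mw_l\|$$
with probability at least $1/2$. By (8), $\max_l\|w_l-Mw_l\|\le jD_L/L$ with probability at least $24/25$. This gives (9), because $j^2D_L/L\le1/2$.

Under (9), $M$ is injective on $E$. Its rank is at most $m$, so $j\le m$. Consequently $\Delta_{j+1}\le\beta\Delta_j$.

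**A rough prediction.** Fix $\theta\in\Theta$. Let $e=\sum_lc_lu_l$ solve $\langle a_i,\theta-e\rangle=0$ for all $i\le j$. Cramer's rule and maximality give $|c_l|\le1$. For any $a\in\mathcal A-\mathcal A$, the Schur complement formula gives
$$|\langle a,\theta-e\rangle|\le\Delta_{j+1}/\Delta_j\le\beta .$$
So $\|\theta-e\|\le\beta$ and $\theta-e\in(m+1)^2\Theta_L$. By (8) and linearity, with probability at least $49/50$,
$$\|M(\theta-e)\|\le\beta+(m+1)^2D_L\le2\beta .$$

From the labels, compute $\hat e\in E$ minimizing $\|M\theta-M\hat e\|$. Then compute $\tilde\theta\in\Theta$ minimizing $\|\tilde\theta-\hat e\|$. Break ties by least Euclidean norm. On the two events above, $\|M(\hat e-e)\|\le4\beta$, so (9) gives $\|\hat e-e\|\le8\beta$. Therefore $\|\hat e-\theta\|\le9\beta$ and $\|\tilde\theta-\theta\|\le18\beta$.

**The correction.** On these events $(\theta-\tilde\theta)/2\in\Theta_{9\beta}$. Let $M'$ be an independent rule satisfying (8) at level $9\beta$. The estimator (3) needs only the labels of $\theta$ at the queries of $M$ and $M'$, which are drawn in advance. It satisfies $\|\hat\theta-\theta\|\le2D_{9\beta}$ with probability at least $1-1/25-2/50>0.9$.

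Since $\ln\beta=O(\ln n)$, the label counts are as stated. Moreover, $D_{9\beta}$ is $O(n\sqrt k\log^4n)$ for Theorem 1 and $O(n^2\log^8n)$ for Theorem 2. Undoing the rescaling of $\varepsilon$ completes both proofs. ∎

### A.7 Proof of Theorem 3

**Construction.** Put
$$p=\lceil\log_2(20n)\rceil,\quad R_0=\frac n{p+3},\quad B=\lceil800\omega(p+3)\rceil^2,\quad s=\Big\lfloor\frac{\min\{k,R_0\}}{B^2}\Big\rfloor .$$
If $s\ge1$, let $R$ be the largest multiple of $Bs$ that is at most $R_0$; then $R\ge B^2s$. If $s=0$, let $R=\lfloor R_0\rfloor$. In both cases $R\ge R_0/2$.

Write $\theta=(w_1,\dots,w_R)$ with blocks $w_j\in\mathbb R^B$, and put $\sigma_j=|w_j|_\infty$. Let $\Theta=\{\sum_j\sigma_j\le1\}$. The pool consists of all vectors with entries in $\{-1,0,1\}$ that are supported on one block.

The actions include $0$ and all signed coordinate vectors. If $s\ge1$, we also partition the blocks into groups of size $Bs$. A *group action* picks one signed coordinate in each block of one group, and earns $B^2$ times their average. Then
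$$\ln|\mathcal A|\le O(\ln n)+Bs\ln(2B)\le O(\ln n)+k/2\le k .$$

**The sequential learner.** Query $p$ independent random sign vectors in each block, and let $u_j$ be the largest absolute label in block $j$. Always $u_j\le B\sigma_j$. Each absolute label is at least $\sigma_j$ with probability at least $1/2$. So $u_j\ge\sigma_j$ for all $j$ with probability at least $0.95$. Assume this event.

Call block $j$ *heavy* if $u_j>(B/R)\sum_iu_i$, and *light* otherwise. There are at most $R/B$ heavy blocks, and we read them completely with at most $R$ labels. Every light block satisfies
$$\sigma_j\le\frac{B^2}R\sum_i\sigma_i\le\frac{B^2}R.\tag{10}$$

If $s=0$, output the best signed coordinate in a heavy block, or $0$ if there is none. The regret is at most $B^2/R$. This suffices, because $s=0$ implies $k\le B^2(p+3)$.

Suppose $s\ge1$. The best action in a group earns $B^2$ times the group average of the $\sigma_j$. By (10), the best group is therefore at least as good as every coordinate in a light block. In each group, sample $s$ blocks uniformly with replacement and read them. This costs $R$ labels in total. Estimate each group's value from the exact contribution of its heavy blocks and the sample mean of $\sigma_j\mathbf 1\{j\text{ light}\}$. By Hoeffding's inequality, with probability at least $0.95$, all errors are at most
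$$\Delta=\frac{B^4}R\sqrt{\frac{\ln(40R)}{2s}} .$$

Select the best of the heavy coordinates and the estimated groups. If it is a group, read it with $B^2s\le R$ labels and output its best action. The regret is at most $2\Delta$, which has the required form because $s\ge k/(2B^2(p+3))$. The learner uses three rounds and at most $(p+3)R\le n$ labels.

**Batch learners.** Choose a block $j$ and a coordinate $i$ uniformly at random. Set
$$w_j=\frac{e_i}2+\frac{g}{20\sqrt{\ln B}},$$
and set the other blocks to zero. Fix the learner's seed, and let $P_j$ project onto the span of its queries in block $j$. Then $\sum_j\operatorname{tr}P_j\le\omega n$.

Deleting the term $e_i/2$ changes the law of the labels by at most $5\sqrt{\ln B}\,|P_je_i|$ in total variation. The average of this over $i$ and $j$ is at most
$$5\sqrt{\frac{\omega n\ln B}{RB}}\le\frac14,$$
using $B/\ln B\ge\sqrt B\ge800\omega(p+3)$. Without that term, the output is independent of $i$ given $j$. Each action uses at most one coordinate of block $j$. So the output uses coordinate $(j,i)$ with probability at most $1/4+1/B$.

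Except with probability $2/B^2$, all entries of the Gaussian term are at most $1/8$ in absolute value, and then $\theta\in\Theta$. Let $c\ge1$ be the largest weight that an action puts on a coordinate. On this event $h(\theta)\ge3c/8$, while any action missing $(j,i)$ earns at most $c/8$. Thus, with probability above $1/2$, we have $\theta\in\Theta$ and regret at least $1/4$. Averaging gives a fixed $\theta\in\Theta$ with the stated property. ∎

## Appendix B: Noisy labels

The gain remains polynomial under Gaussian noise, uniformly in the noise level.

**Corollary 1.** *Suppose each label has independent $N(0,\sigma^2)$ noise, with $\sigma>0$ known, and the sequential learner or evaluator succeeds with probability at least $3/4$. Then Theorems 1 and 2 hold for noisy labels with success probability $0.85$, after multiplying their error bounds by $O(\sqrt{n\log n})$.*

*Proof.* Consider the noiseless problem with unknown $(\theta,e)$, where $\theta\in\Theta$, $e\in\mathbb R^{\mathcal X}$ and $|e|_\infty\le\sigma/(10\sqrt n)$. The label of $x$ is $\langle x,\theta\rangle+e_x$, and rewards ignore $e$. This class is symmetric and convex.

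Add simulated Gaussian noise to these labels and run the given learner. The offsets $e_x$ contribute divergence at most $1/200$, and hence total variation at most $1/20$. The success probability stays above $2/3$, so the theorems give a batch learner for the enlarged problem. Let $N$ be its number of labels.

Query each of its distinct points once in the noisy problem. Put $c=\sqrt{2\ln(40N)}$ and $G=10c\sqrt n$, and divide the labels by $G$. With probability at least $0.95$, all queried noise terms are at most $c\sigma$ in absolute value. The rescaled labels are then those of $(\theta/G,e)$, where $Ge$ is the noise on the whole pool, clipped to $[-c\sigma,c\sigma]$. This pair belongs to the enlarged class and is independent of the batch. Multiplying the resulting estimate by $G$ proves the claim. ∎
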